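# How Stable Are Learned Blocks? Sharp Limits for Approximately Constructive Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A change of representation preserves all constructive causal abstractions on $B$ given blocks exactly when it is block-diagonal up to a permutation. We determine how much of this survives when interventions may have off-target effects of size $\varepsilon$. The distance to the nearest blockwise map can be as large as $(c_*+o(1))\,\varepsilon\ln B$, where $c_*\approx1.018$, and no larger. The lower bound holds for diffeomorphisms arbitrarily close to the identity. If each output may read $k$ blocks, $\ln B$ is replaced by $\ln(B/k)$. If the blockwise map must be continuous and invertible, the distance can be of order $\varepsilon\sqrt B$, which is optimal for scalar blocks.

## 1 Introduction

Block-identifiability results recover groups of latent coordinates up to an invertible map on each group (Theis, 2006; Lachapelle et al., 2023). Zaghw, Brendel and Reizinger (2026) gave this ambiguity a causal characterization. Up to coordinate permutations, block-diagonal bijections are precisely the transformations under which all block-aligned abstractions remain constructive. Their experiment transfers interventions between two models by fitting one map per block.

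That theorem is exact, while the experiment is approximate, and the authors leave a quantitative version open. One would hope that a transformation which nearly preserves every block intervention is nearly block-diagonal, with a constant independent of the number of blocks. Analogous statements hold for matrices and for direct product tests on uniform inputs (§4).

We show that no such constant exists for nonlinear transformations and Euclidean error, even when every intervention is checked at every state.

We make two contributions:

1. **Approximate maximality loses a logarithm, and we find its leading constant.** We construct transformations whose distance from every blockwise map is $(c_*-o(1))\ln B$ times their largest off-target effect, and we prove a matching upper bound (Thm. 1). In a normalized version, every intervention transfers with vanishing error, yet no blockwise map predicts the new representation better than a constant does (Corollary 1).

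2. **Requiring continuous invertible maps raises the loss to $\sqrt B$.** We construct a homeomorphism with off-target effects at most $5$ that lies at distance at least $\sqrt B-3$ from every block-diagonal homeomorphism. For scalar blocks this order is optimal, and the gap persists in mean square with independent blocks (Thm. 2).

## 2 Background

**Notation.** The low-level state space is $X=\prod_{b\in[B]}X_b$ with $X_b=\mathbb R^{d_b}$, $d_b\ge1$. For $S\subseteq[B]$, $x_S$ is the restriction of a state $x$ to the blocks in $S$. Norms are Euclidean. For a map $G$ and a distribution $\mu$, write $\|G\|_\infty=\sup_x\|G(x)\|$ and $\|G\|_\mu^2=\mathbb E_{x\sim\mu}\|G(x)\|^2$. Appx. A lists the main symbols.

We follow Zaghw et al. in treating interventions as maps on states.

**Definition 1 (Interventions and transport).** The hard intervention $I=\mathrm{do}(x_S=a_S)$ is the map that overwrites the blocks in $S$ with $a_S$. A bijection $T$ of $X$ transports it to $I^T=T\circ I\circ T^{-1}$.

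An abstraction assigns one concept to each block.

**Definition 2 (Block-aligned abstraction).** Surjective cell maps $\pi_b$ on the spaces $X_b$ induce a state map $\tau(x)=(\pi_b(x_b))_b$. They also induce an intervention map: $\omega(I)$ sets concept $b$ to $\pi_b(a_b)$ for $b\in S$. Thus $\tau\circ I=\omega(I)\circ\tau$. The pair is a *constructive abstraction* from a causal model $L$ to a causal model $H$ if, for every $I$, $\tau$ maps the solutions of $L$ under $I$ onto those of $H$ under $\omega(I)$.

We compare a transformation with the following families.

**Definition 3 (Comparison families).** A map $D$ is *blockwise* if $D(x)=(D_b(x_b))_b$. The blockwise bijections form $\mathcal D$. The family $\mathcal T$ consists of the maps $\sigma\circ D$ with $D\in\mathcal D$ and $\sigma$ a coordinate permutation. The homeomorphisms in $\mathcal T$ form $\mathcal T_c$. A map is *$k$-local* if each output coordinate depends on at most $k$ input blocks.

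Every member of $\mathcal T$ is $1$-local. Any map that becomes blockwise after merging blocks into groups of at most $k$ is $k$-local.

Theorem 1 of Zaghw et al. states that every block-aligned abstraction of $L$ remains constructive after transport by $T$, with its cells moved by $\sigma$, if and only if $T\in\sigma\circ\mathcal D$.

## 3 Approximately Preserving Constructive Causal Abstractions

We first quantify the failure of constructiveness and then compare it with the distance to each family.

### 3.1 Setup

Coordinate permutations are isometries, so we index the new cells by the old blocks. Our measure of error is the largest effect of an intervention on the cells that it does not target.

**Definition 4 (Spillover).** The *spillover* of a map $T$ is
$$\lambda(T)=\sup\bigl\{\|T(x)_S-T(x')_S\| : S\subseteq[B],\ x_S=x'_S\bigr\}.$$

This definition applies on any product domain, and $\lambda(T)=0$ exactly when $T$ is blockwise. The next proposition gives its causal meaning.

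**Proposition 1 (What spillover measures).** *Let $T$ be a bijection of $X$. Below, $J$ denotes a hard intervention on the same blocks as $I$.*

*(i) Transported interventions are nearly hard exactly when the spillover is small:*
$$\lambda(T)\le\sup_I\inf_J\|I^T-J\|_\infty\le\sqrt2\,\lambda(T).$$

*(ii) Each $I$ has a $J$ such that, for every abstraction with $1$-Lipschitz cell maps into Euclidean spaces,*
$$\|\tau\circ T^{-1}\circ J-\omega(I)\circ\tau\circ T^{-1}\|_\infty\le\sqrt2\,\lambda(T^{-1}).$$

*(iii) For blockwise $D$, let $I^D$ set block $b$ to $D_b(a_b)$ for $b\in S$. Then*
$$\|T-D\|_\infty\le\sup_I\|T\circ I-I^D\circ T\|_\infty\le\|T-D\|_\infty+\lambda(T).$$

The proof is in Appx. B.1. Spillover is therefore the error of transferring interventions one at a time. Distance to a blockwise map governs the error of transferring all of them through one map per block.

### 3.2 The Distance to Blockwise Maps

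The two errors vanish together. Their largest ratio is determined by
$$c_*=\min_{r>1}\frac{\sqrt{(1+r)/2}}{\ln r}=1.0176\ldots,$$
where the minimum is attained at $r\approx9.19$.

**Theorem 1 (Sharp logarithmic loss).** *Fix any block dimensions and an integer $k\ge1$, and suppose $R:=\ln(B/k)\ge2$.*

*(a) There are smooth diffeomorphisms $T$, arbitrarily close to the identity in the uniform $C^1$ norm and with $0<\lambda(T)<\infty$, and a finitely supported $\mu$, such that every $k$-local $G$ satisfies*
$$\|T-G\|_\mu\ \ge\ \frac{R-2\ln R}{1/c_*+5/R}\,\lambda(T)=\bigl(c_*R-O(\ln R)\bigr)\lambda(T).$$

*(b) For every map $T:X\to X$ of finite spillover, some $k$-local $G$ satisfies*
$$\|T-G\|_\infty\le\bigl(c_*R+O(\sqrt R)\bigr)\lambda(T).$$
*For $k=1$, $G$ can be chosen blockwise. If $T$ is also a uniformly continuous homeomorphism, $G$ can be chosen in $\mathcal D$.*

The implied constants are absolute. The proofs are in Appxs. B.2 and B.3. Part (a) bounds the spillover at every state and measures the distance only on average. It therefore also rules out a dimension-free mean-square theorem for dependent blocks.

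The case $k=1$ shows the idea. Let block $b$ hold an edge of the cube $\{\pm1\}^B$ in direction $b$, so that a state is a forest with $B$ edges. Each edge outputs, roughly, the log-degree of its even endpoint minus that of its odd endpoint. On the star at a vertex, every output is about $\pm\ln B$. The sign is the parity of that vertex, which no single edge reveals. However, changing a degree from $n$ to $n'$ affects at most $\min(n,n')$ retained edges, and $\min(n,n')\ln^2(n/n')=O(n+n')$. The spillover is thus $O(\sqrt B)$, while the distance is about $\sqrt B\ln B$.

Using these outputs as rotation angles makes the distance as large as the signal itself.

**Corollary 1 (Interventions transfer, but no alignment fits).** *Let each block be the unit disc and let $R=\ln(B/k)\ge2$. There are a volume-preserving diffeomorphism $T$ and a $T$-invariant distribution $\mu$, with mean zero and total variance $V>0$, such that*
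$$\frac{\lambda(T^{\pm1})^2}{V}=O(R^{-2}),\qquad \frac{\|T^{\pm1}-G\|_\mu^2}{V}\ge1\quad\text{for every $k$-local }G.$$

The second ratio is the normalized mean squared error (NMSE) used by Zaghw et al. The first ratio tends to zero whenever $k=o(B)$, so merging blocks into groups of size $o(B)$ does not help.

### 3.3 The Distance to Continuous Invertible Maps

The bijections supplied by Thm. 1(b) may be discontinuous, which $\mathcal D$ permits. The ambiguities in block-identifiability results are homeomorphisms. Requiring both continuity and invertibility costs exponentially more.

**Theorem 2 (Square-root loss for homeomorphisms).**

*(a) For any block dimensions, there is a homeomorphism $T$ of $X$ with $\lambda(T)\le5$ and*
$$\|T-G\|_\infty\ge\sqrt B-3\quad\text{for every }G\in\mathcal T_c.$$
*For scalar blocks, also $\|T-G\|_\mu\ge\sqrt{B/2}-3$, where $\mu$ is uniform on $\{\pm1,\pm3\}^B$.*

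*(b) For scalar blocks, every homeomorphism $T$ satisfies*
$$\inf_{G\in\mathcal T_c}\|T-G\|_\infty\le\sqrt B\,\lambda(T).$$

The proof is in Appx. B.4. It starts from a map that folds each coordinate line into an N shape. Undoing the folds separately costs a constant in every coordinate. We instead flatten one fold and use the freed direction to separate the layers of the later folds. At each state, only one coordinate has a significant error.

**Implication for transferring interventions.** Successful transfer of individual interventions does not certify that two representations are related by a block-identifiability ambiguity. Consider errors in root mean square per block. To guarantee a blockwise map with vanishing error, the spillover must be $o(1/\ln B)$. To guarantee a continuous invertible one, it must be $o(1/\sqrt B)$. The obstruction concerns the existence of the map, so additional paired data cannot remove it.

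## 4 Related Works

**Exact and approximate abstractions.** The framework is due to Rubenstein et al. (2017), Beckers and Halpern (2019), and Geiger et al. (2025). The closest result is the exact theorem of Zaghw et al. (2026). Fan and Zhang (2026) characterize constructivity exactly through intervention composition and train with a penalty on off-target effects. Beckers et al. (2019) quantify the error between two causal models. Our question concerns the distance from a transformation to the class that preserves all abstractions.

**Disentanglement metrics.** Suter et al. (2019) score representations by the off-target effects of interventions. Zhang and Sugiyama (2024) study distance to product functions and constancy of their components. Their metrics separate into one problem per block. Our uniform distance sums over blocks at a common state before maximizing, which couples these problems.

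**Dimension-free rigidity.** A function that passes the two-query direct product test with probability $1-\varepsilon$ on uniform inputs equals a product function with probability $1-O(\varepsilon)$ (Dinur and Steurer, 2014; Dinur and Golubev, 2019, Thm. 2.5). In operator norm, a matrix $A$ lies within $2\max_S\|A_{S,S^c}\|$ of a block-diagonal matrix (see Rosenoer, 1982). Thm. 1 gives the sharp loss in the nonlinear, worst-case analogue. Chapman and Ferry (1979) study approximation by homeomorphisms on a fixed manifold, whereas Thm. 2 concerns growth with the number of factors.

**Borrowed ideas.** The first construction uses replicated secret sharing (Ito et al., 1987), and its variant uses the scheme of Shamir (1979). Its logarithmic weight is modeled on the map of Kalton and Peck (1979). Inequality (1) below is a list-decoding condition of the kind studied by Shangguan and Tamo (2020). Separating the layers of a fold along an extra direction is a standard topological device.

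## 5 Discussion

**Limitations.** Errors are aggregated over blocks in Euclidean norm. They are measured on intervention maps and are not propagated through mechanisms. The gap in Thm. 1 grows slowly and uses dependent blocks. The maps in Corollary 1 and Thm. 2 come with no dimension-free Lipschitz bound. Thm. 2 controls $\lambda(T)$ but not $\lambda(T^{-1})$, and its upper bound is proved only for scalar blocks.

**Future work.** The second-order term in Thm. 1 is open. So is the loss for $\mathcal T_c$ under a fixed bi-Lipschitz bound.

**Conclusion.** The maximality theorem has a quantitative version with loss $(c_*+o(1))\ln B$, and this loss cannot be reduced. For continuous invertible block maps, a loss of order $\sqrt B$ is unavoidable.

# Supplementary Materials

## A Terminology

| Term | Notation | Meaning | Defined in |
|---|---|---|---|
| Transported intervention | $I^T$ | $T\circ I\circ T^{-1}$ | Defn. 1 |
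| Block reparameterizations | $\mathcal D$ | Blockwise bijections | Defn. 3 |
| Transformation families | $\mathcal T$, $\mathcal T_c$ | Maps $\sigma\circ D$, and the homeomorphisms among them | Defn. 3 |
| Spillover | $\lambda(T)$ | Largest off-target effect | Defn. 4 |
| Sharp constant | $c_*$ | About $1.018$ | §3.2 |

## B Proofs

### B.1 What spillover measures

*Proof of Proposition 1.* Let $I$ act on the blocks $S$, and write $y=T(x)$.

(i) Outside $S$, the vector $I^T(y)-J(y)$ equals $T(Ix)-T(x)$ for every $J$. Every pair of states that agree outside $S$ has the form $(x,Ix)$, which gives the lower bound. For the upper bound, let $J$ set $S$ to $T(I0)_S$. The state $Ix$ agrees with $I0$ on $S$ and with $x$ outside $S$. Each of the two parts of the error is therefore at most $\lambda(T)$.

(ii) For the same $J$, the state $Jy$ agrees with $T(I0)$ on $S$ and with $y$ outside $S$. Hence $\|T^{-1}(Jy)-Ix\|\le\sqrt2\lambda(T^{-1})$. Apply the $1$-Lipschitz map $\tau$ and use $\tau\circ I=\omega(I)\circ\tau$.

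(iii) The error equals $(T-D)(Ix)$ on $S$ and $T(Ix)-T(x)$ outside $S$. This gives the upper bound. Taking $S=[B]$ gives the lower bound. ∎

### B.2 The logarithmic lower bound

*Proof of Thm. 1(a).*

*Step 1: keys and shares.* A *key* is a sign vector $p=(p_Q)$ indexed by the $k$-element subsets $Q\subseteq[B]$. Its *secret* is $s(p)=\prod_Qp_Q$, and its $b$-th *share* is $(p_Q)_{Q\not\ni b}$. The shares indexed by $Q$ all omit $p_Q$. Thus, for uniform $p$, the secret is a uniform sign independent of any $k$ shares.

A *word* $z$ lists one possible share for each block, not necessarily from a common key. Let $A_p$ be the set of blocks at which $z$ equals the share of $p$, and let $n_p=|A_p|$. We claim that every nonempty set $P$ of keys satisfies
$$\sum_{p\in P}n_p\le\Bigl|\bigcup_{p\in P}A_p\Bigr|+k(|P|-1).\tag{1}$$
This is clear for $|P|=1$. Otherwise, split $P$ into two nonempty parts according to some sign $p_Q$. If $b\notin Q$, then $z_b$ specifies that sign, so $b$ cannot lie in the unions for both parts. The two unions therefore share at most $k$ blocks, and (1) follows by induction.

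Apply Hall's theorem with $(n_p-k)_+$ copies of each key $p$. By (1), there are pairwise disjoint sets
$$C_p\subseteq A_p\quad\text{with}\quad|A_p\setminus C_p|\le k.\tag{2}$$

*Step 2: a function on words.* Put $m=kR^2$, so that $2k\le m<B$. Let $\varphi(n)=\ln\max(1,n/m)$ and $\alpha=\varphi(B)=R-2\ln R$. Define
$$F_b(z)=\max_{p:\ b\in A_p,\ s(p)=1}\varphi(n_p)\ -\max_{p:\ b\in A_p,\ s(p)=-1}\varphi(n_p).$$
Both index sets are nonempty. If $z$ lists the shares of a single key $p$, then $n_p=B$, and every other key agrees with $z$ on at most $k$ blocks. For such a word,
$$F_b(z)=\alpha\,s(p)\quad\text{for all }b.\tag{3}$$

*Step 3: its spillover.* Let $z$ and $z'$ agree on $S$, and mark quantities for $z'$ with primes. Put
$$\Delta_p=|\varphi(n_p)-\varphi(n'_p)|,\qquad P=\{p:\max(n_p,n'_p)>m\}.$$
Then $\Delta_p=0$ outside $P$. By (2), $|P|\le2B/(m-k)\le4B/m$. Consequently, both $\sum_Pn_p$ and $\sum_Pn'_p$ are at most $B(1+4k/m)$.

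Let $u_b=\Delta_p$ if $b\in C_p$, and let $u_b=0$ if there is no such $p$. Let $v_b$ be the largest $\Delta_p$ with $b\in A_p\setminus C_p$, or zero if there is none. For $b\in S$, the maxima defining $F_b(z)$ and $F_b(z')$ range over the same keys. At most one of these keys has $b\in C_p$, so
$$|F_b(z)-F_b(z')|\le u_b+2v_b.$$

The definition of $c_*$ gives $\ln^2r\le(1+r)/(2c_*^2)$ for $r\ge1$. Since $|A_p\cap S|\le\min(n_p,n'_p)$,
$$\sum_{b\in S}u_b^2\le\sum_{p\in P}\min(n_p,n'_p)\Delta_p^2\le\sum_{p\in P}\frac{n_p+n'_p}{2c_*^2}\le\frac{B(1+4k/m)}{c_*^2}.$$
Next, $\ln^2t\le t-1$ for $t\ge1$, so $\varphi(n_p)^2\le|C_p|/m$. Hence
$$\sum_bv_b^2\le k\sum_{p\in P}\bigl(\varphi(n_p)^2+\varphi(n'_p)^2\bigr)\le\frac{2kB}{m}.$$
Combining these bounds and using $c_*>1$,
$$\lambda(F)\le\sqrt B\Bigl(\frac1{c_*}+5\sqrt{k/m}\Bigr)=\sqrt B\Bigl(\frac1{c_*}+\frac5R\Bigr).\tag{4}$$

*Step 4: a diffeomorphism.* Number the possible shares of each block $1,\dots,q$. Choose a probability vector $\rho(t)$ on $[q]$ that is smooth in $t\in\mathbb R$, has bounded derivative, and is concentrated on $j$ when $t=j\in[q]$. For $t\in\mathbb R^B$, define $\tilde F(t)=\mathbb EF(z)$, with independent $z_b\sim\rho(t_b)$. If $t_S=t'_S$, the two random words can be coupled to agree on $S$. Thus $\lambda(\tilde F)\le\lambda(F)$.

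Let $t_b$ be the first coordinate of $x_b$, and let $T$ add $\beta\tilde F_b(t)$ to that coordinate. For small $\beta>0$, this is a smooth diffeomorphism as $C^1$-close to the identity as desired, and $\lambda(T)\le\beta\lambda(F)$.

*Step 5: the distance.* Let $\mu$ be the law of the state whose first coordinates are the numbered shares of a uniform key, with all other coordinates zero. Let $G$ be $k$-local, and let $g_b$ be the first coordinate of its $b$-th block. By (3), the error in that coordinate is $t_b-g_b+\beta\alpha s(p)$.

Each of $t_b$ and $g_b$ depends on at most $k$ shares, so each is uncorrelated with $s(p)$. The mean squared error in this coordinate is therefore at least $\beta^2\alpha^2$. Summing gives $\|T-G\|_\mu\ge\beta\alpha\sqrt B$. In particular, $T$ is not blockwise, so $\lambda(T)>0$. Comparing with (4) completes the proof. ∎

*Remark (small alphabets).* At the cost of a constant factor, $2B$ values per block suffice. Take a field of characteristic two and size in $(B,2B]$. Let keys be polynomials of degree at most $k$, shares their values at $B$ distinct nonzero points, and the secret a balanced sign function of the value at zero. Any $k$ shares are again independent of the secret, and distinct keys have at most $k$ shares in common.

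Suppose $B>8k$ and put $m=\sqrt{8kB}$. At most $2B/m$ keys have $n_p>m$. Otherwise, $N=\lfloor2B/m\rfloor+1$ of their sets $A_p$ would cover at least $Nm-k\binom N2\ge Nm/2>B$ blocks. Hence $|P|\le4B/m$. Deleting overlaps within $P$ gives (2) on $P$, with $m/2$ in place of $k$. Step 3 then gives $\lambda(F)\le5\sqrt B$, and the ratio is at least $(R-\ln8)/10$.

*Proof of Corollary 1.* Regard each block as a complex number. Let $t_b$ be the increasing affine function of $|x_b|^2$ that maps $[1/4,1]$ onto $[1,q]$, and set
$$T(x)_b=\exp\Bigl(\frac{i\pi\tilde F_b(t)}{2\alpha}\Bigr)x_b.$$
This map is smooth and is a shear in polar coordinates, so it preserves volume. Its inverse is obtained by negating $\tilde F$. By (4) and $\alpha\ge R/4$,
$$\lambda(T^{\pm1})\le\frac{\pi\lambda(F)}{2\alpha}=O(\sqrt B/R).$$

Under $\mu$, let $t$ list the shares of a uniform key, and let the phases be independent and uniform on $\{\pm1,\pm i\}$. Then $\mu$ has mean zero and $V=\mathbb E\|x\|^2\ge B/4$. By (3), $T^{\pm1}(x)=\pm i\,s(p)\,x$ on the support, so $\mu$ is invariant.

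Each real coordinate of $T^{\pm1}(x)_b$ is uncorrelated with any function $g$ of at most $k$ blocks. If $g$ reads block $b$, this holds because $s(p)$ is independent of the blocks read. If $g$ does not read block $b$, it holds by averaging over the phase of $x_b$. Therefore $\|T^{\pm1}-G\|_\mu^2=V+\|G\|_\mu^2\ge V$. ∎

### B.3 The matching upper bound

*Proof of Thm. 1(b).* Merging the blocks into $\lceil B/k\rceil$ groups of size at most $k$ does not increase spillover, so assume $k=1$. If $\lambda(T)=0$, take $G=T$. Otherwise, rescale so that $\lambda(T)=1$.

Steps 1–4 fix a finitely supported $\mu$ and find a blockwise $D$ with
$$\|T-D\|_\mu\le M:=c_*\ln B+O(\sqrt{\ln B}),\tag{5}$$
where $M$ does not depend on $\mu$.

*Step 1: states assembled from many sources.* Let $r$ attain the minimum defining $c_*$, and let $h=\lceil\ln B/\ln r\rceil$. For each $j=1,\dots,h$, create $n_j=\lceil r^{j-1}\rceil$ new pairs of *sources*. In each such pair, one source has level $j-1$ and the other has level $j$.

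A source of level $j$ has weight $w_j=w_0r^{-j}$, where $w_0$ makes the total weight one. Then
$$1=\frac{w_0(r+1)}r\sum_jn_jr^{1-j}\le\frac{w_0(r+1)(h+2)}r.$$
Writing $\nu=1/((r+1)(h+2))$, we obtain
$$w_0\ge\nu,\qquad n_jw_j\ge w_0/r\ge\nu,\qquad w_h\le1/B.$$

Give each source $i$ an independent state $x^i\sim\mu$. Give each block an independent label $i_b$, drawn according to the weights, and set $z_b=x_b^{i_b}$. For a source $i$ of level $j$, define
$$G^j_b(x)=\mathbb E\bigl[T(z)_b\mid i_b=i,\ x^i=x\bigr].$$
By symmetry, this depends on $i$ only through its level.

*Step 2: the top level.* Let $i$ have level zero. The states $z$ and $x^i$ agree on the blocks labelled $i$. Jensen's inequality gives
$$1\ge\mathbb E\sum_b\mathbf 1[i_b=i]\,\|T(x^i)_b-T(z)_b\|^2\ge\nu\|T-G^0\|_\mu^2.$$

*Step 3: adjacent levels.* Form second labels $i'_b$, independently across blocks. If $i_b$ is the lighter source in its pair, keep it. If it is the heavier one, keep it with probability $1/r$, and otherwise switch to its partner. The law of $i'_b$ is the original law with the two weights in every pair exchanged. Let $z'_b=x_b^{i'_b}$.

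Consider either source $i$ in a pair with levels $j-1$ and $j$. The event $i_b=i'_b=i$ has probability $w_j$. Conditional on this event and on $x^i=x$, the means of $T(z)_b$ and $T(z')_b$ are $G_b^{j-1}(x)$ and $G_b^j(x)$, in one order or the other. Hence
$$1\ge\mathbb E\sum_b\mathbf 1[i_b=i'_b]\,\|T(z)_b-T(z')_b\|^2\ge2\nu\sum_{j=1}^h\|G^j-G^{j-1}\|_\mu^2.$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|G^h-G^0\|_\mu\le\sqrt{\frac h{2\nu}}\le\sqrt{\frac{r+1}2}\,(h+1)=c_*\ln B+O(1).$$

*Step 4: the bottom level.* For each level-$h$ source in use, select one of its blocks uniformly at random. Let $\chi_b$ indicate that $b$ is selected. Let $z''$ equal $z$ on the selected blocks and zero elsewhere.

Fix a source $i$ of level $h$, and let $N$ count the blocks labelled $i$. Write $\mathbb E'$ for expectation conditional on $i_b=i$ and $x^i=x$. Given all labels and source states, $N\chi_b$ has mean one. Thus $G_b^h(x)=\mathbb E'[N\chi_bT(z)_b]$. Define
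$$D_b(x_b)=\mathbb E'[N\chi_bT(z'')_b].$$
When $\chi_b=1$, the state $z''$ uses source $i$ only at block $b$. The right side therefore depends on $x$ only through $x_b$. By symmetry, it does not depend on the choice of $i$.

We have $\mathbb E'[N^2\chi_b]=\mathbb E'N=1+(B-1)w_h\le2$. Cauchy–Schwarz gives
$$\|G_b^h(x)-D_b(x_b)\|^2\le2\,\mathbb E'\bigl[\chi_b\|T(z)_b-T(z'')_b\|^2\bigr].$$
Multiply by $w_h$, average over $x$, and sum over $b$ and the $n_h$ sources of level $h$. Since $z$ and $z''$ agree on the selected blocks, this gives $\nu\|G^h-D\|_\mu^2\le2$.

Steps 2 and 4 together contribute $(1+\sqrt2)/\sqrt\nu=O(\sqrt{\ln B})$. This proves (5).

*Step 5: a uniform bound.* On a finite set of states, $\|T-D\|_\mu^2$ is convex in $D$ and linear in $\mu$. The minimax theorem and (5) give one blockwise $D$ with error at most $M+1$ throughout that set.

For each block $b$ and value $a\in X_b$, fix a state $x^{b,a}$ whose $b$-th block is $a$. Restrict $D_b(a)$ to the closed ball of radius $M+1$ about $T(x^{b,a})_b$. The product of these balls is compact, and each condition $\|T(x)-D(x)\|\le M+1$ is closed.

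Any finitely many of these conditions can be met within the product. Indeed, apply the finite case to their states $x$ together with all the states $x^{b,x_b}$, and put the values not occurring in those $x$ at the centers of their balls. Compactness now gives $\|T-D\|_\infty\le M+1$.

*Step 6: bijectivity.* Suppose $T$ is a uniformly continuous homeomorphism. Interpolate $D$ multilinearly from a sufficiently fine grid. The result $\tilde D$ is continuous and blockwise, with $\|T-\tilde D\|_\infty\le M+2$. The continuous map $\tilde D\circ T^{-1}$ is at bounded distance from the identity, so Brouwer's theorem shows that it is onto. Thus each $\tilde D_b$ is onto.

Partition $X_b$ into half-open cubes of diameter at most $1/\sqrt B$. The preimage of each cube under $\tilde D_b$ contains a nonempty open set, so it can be mapped bijectively onto that cube. These bijections define a member of $\mathcal D$ within $M+3$ of $T$. ∎

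### B.4 The square-root loss

Define the odd, $1$-Lipschitz *fold*
$$f(x)=\begin{cases}x+2,&x\le-1,\\-x,&|x|\le1,\\x-2,&x\ge1,\end{cases}$$
and let $f_n$ apply $f$ to every coordinate of $\mathbb R^n$.

**Lemma 1 (Undoing many folds at the cost of one).** *For all $n\ge0$ and $\eta>0$, some homeomorphism $T$ of $\mathbb R^n$ satisfies $\|T-f_n\|_\infty\le2+\eta$.*

*Proof.*

*Step 1: partly flattened folds.* For $u\in[-5,-2)$, define a closed interval $E(u)$ by
$$E(u)=\begin{cases}[\ell-2,\ \ell+2],\quad\ell=u+5,&-5\le u\le-4,\\ [-\ell,\ \ell+2],\quad\ell=-2u-7,&-4\le u\le-3,\\ \{1/|u+2|\},&-3\le u<-2.\end{cases}$$
For $u\in(2,5]$, put $E(u)=-E(-u)$. The endpoints are continuous in $u$, and they escape to infinity as $|u|\downarrow2$. Also $E(\pm5)=[-2,2]$.

The fold takes the same value at both endpoints of $E(u)$. Let $Y(u,x)$ equal that value if $|u|>2$ and $x\in E(u)$, and let it equal $f(x)$ otherwise. Then $Y$ is continuous on $[-5,5]\times\mathbb R$ and has these properties:

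- $|Y-f|\le2$ everywhere, $Y=f$ for $|u|\le3$, and $Y(-5,\cdot)=Y(5,\cdot)$.
- For $|u|\ge4$, $Y$ is nondecreasing in $x$.
- For $|u|\le4$, $Y$ is nonincreasing in $u$.

To check the last property, take $u\in[-4,-3]$. There $Y=f$ for $x\le-1$ and $Y=\max(f,\ell)$ for $x\ge-1$, with $\ell$ decreasing in $u$. The range $[3,4]$ follows from $Y(-u,-x)=-Y(u,x)$.

*Step 2: a homeomorphism of the strip.* Let $w$ be piecewise linear with values $0,1,-1,0$ at $-5,-4,4,5$. Put
$$\hat Y(u,x)=Y(u,x)+\eta\bigl(\tanh x+w(u)\bigr),$$
so that $|\hat Y-Y|\le2\eta$. We construct $U$ such that $(U,\hat Y)$ is a homeomorphism of the strip.

For $|u|\ge4$, take $U=u$. This works because $\hat Y(u,\cdot)$ is an increasing homeomorphism of $\mathbb R$.

For $|u|\le4$, $\hat Y$ is strictly decreasing in $u$. Let $x_-$ and $x_+$ be the inverses of $\hat Y(-4,\cdot)$ and $\hat Y(4,\cdot)$, so that $x_-<x_+$. The map $(u,x)\mapsto(x,\hat Y)$ is a homeomorphism from $[-4,4]\times\mathbb R$ onto
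$$\{(x,y):x_-(y)\le x\le x_+(y)\}.$$
Define $U$ by rescaling $x$ affinely from $[x_-(y),x_+(y)]$ onto $[-4,4]$. The two definitions agree at $u=\pm4$.

*Step 3: the induction hypothesis.* A *slab* is a closed set $C\subseteq\mathbb R^n$ with a homeomorphism $c:K\times[-5,5]\to C$, for some space $K$, such that $c(K\times(-5,5))$ is open. Its *fibers* are the arcs $c(\{\kappa\}\times[-5,5])$, and its *middle* is $c(K\times[-1,1])$. The union of two disjoint slabs is a slab.

We prove that there are a homeomorphism $T$ and a slab such that:

1. $\|T(p)-f_n(p)\|\le2+\eta$ for all $p$;
2. $\|T(p)-f_n(p)\|\le\eta$ for $p$ outside the middle;
3. $T$ maps each fiber to a set of diameter at most $\eta$.

For $n=0$, take the empty slab. Since $\eta$ is arbitrary, it suffices to pass from $(n,\eta)$ to $(n+1,10\eta)$.

*Step 4: the next homeomorphism.* Write $u(p)=u$ if $p=c(\kappa,u)$, and $u(p)=5$ if $p\notin C$. Define
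$$\Theta(p,x)=\begin{cases}\bigl(c(\kappa,U(u,x)),\ \hat Y(u,x)\bigr),&p=c(\kappa,u),\\ \bigl(p,\ \hat Y(5,x)\bigr),&p\notin c(K\times(-5,5)).\end{cases}$$
These formulas are self-homeomorphisms of two closed sets that cover $\mathbb R^{n+1}$. They agree on the intersection and map it onto itself. Hence $\Theta$ is a homeomorphism, and so is $T'=(T\times\mathrm{id})\circ\Theta$.

Since $\Theta$ moves $p$ only along its fiber, property 3 gives
$$\bigl\|T'(p,x)-\bigl(T(p),\,Y(u(p),x)\bigr)\bigr\|\le3\eta.\tag{6}$$

*Step 5: the next slab.* The new slab has two disjoint parts. The first is
$$C_1=c(K\times[-2,2])\times\mathbb R.$$
Its fibers run in the $u$ direction. Parameterize them by an increasing homeomorphism $[-5,5]\to[-2,2]$ that fixes $[-1,1]$.

For the second part, let $\Omega=\mathbb R^n\setminus c(K\times[-2,2])$. This set is open. The endpoints of $E(u(p))$ are continuous on it, because $E(-5)=E(5)$. Put
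$$C_2=\{(p,x):p\in\Omega,\ \operatorname{dist}(x,E(u(p)))\le2\eta\}.$$
Its fibers run in the $x$ direction. Parameterize each piecewise affinely so that $[-1,1]$ corresponds to distance at most $\eta$.

Each part becomes open when the fiber endpoints are removed, and $C_1$ is closed. The set $C_2$ is also closed: if $p$ approaches a boundary point of $\Omega$, then $|u(p)|\downarrow2$ and $E(u(p))$ escapes to infinity. Thus $C_1\cup C_2$ is a slab.

*Step 6: the errors.* Compare $(T(p),Y(u(p),x))$ with $(f_n(p),f(x))$.

- The first component has error at most $\eta$ unless $|u(p)|\le1$. In that case its error is at most $2+\eta$.
- The second component has error zero unless $p\in\Omega$ and $x\in E(u(p))$. In that case its error is at most $2$.

The two exceptions are mutually exclusive, and both lie in the new middle. By (6), the error of $T'$ is at most $2+4\eta$ everywhere and at most $4\eta$ outside the middle.

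Along a fiber of $C_1$, the point $T(p)$ varies by at most $\eta$, and $Y=f(x)$ is constant. Along a fiber of $C_2$, the point $p$ is constant, and $Y$ varies by at most $4\eta$. By (6), each fiber has an image of diameter at most $10\eta$. ∎

*Proof of Thm. 2(a).* Apply Lemma 1 with $n=B$ and $\eta=1/2$ to the first coordinates of the blocks, and leave all other coordinates fixed. The resulting $T$ lies within $5/2$ of the blockwise map $\Phi$ with $\Phi_b=f\times\mathrm{id}$. Hence $\lambda(T)\le5$.

Let $G\in\mathcal T_c$ be at finite distance from $\Phi$. Each coordinate of $G$ reads one block, and the corresponding coordinate of $\Phi$ is an unbounded function of its own block. These blocks must coincide, so $G$ is blockwise and each $G_b$ is a homeomorphism.

Put $\delta=\|G_b-\Phi_b\|_\infty$, and let $e$ be the first unit vector of $X_b$. The preimage under $G_b$ of the closed ball of radius $\delta$ about $e$ is connected. It contains $-e$ and $3e$, because $f(-1)=f(3)=1$. It therefore contains a point with first coordinate $1$. At that point, $\Phi_b$ is within $2\delta$ of $e$ and has first coordinate $-1$, so $\delta\ge1$.

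The blocks can be chosen separately, which gives $\|G-\Phi\|_\infty\ge\sqrt B$. Hence $\|T-G\|_\infty\ge\sqrt B-5/2$.

For the mean-square claim, let the blocks be scalar and let $G\in\mathcal T_c$ be arbitrary. The values of $f$ at $-3,-1,1,3$ are $-1,1,-1,1$.

- If output $b$ of $G$ reads another block, its mean squared error against $f(x_b)$ is at least $1$.
- If it is increasing in $x_b$, its squared errors at $-1$ and $1$ sum to at least $2$.
- If it is decreasing in $x_b$, its squared errors at $1$ and $3$ sum to at least $2$.

Thus $\|G-\Phi\|_\mu^2\ge B/2$, and the claim follows from the triangle inequality. ∎

*Proof of Thm. 2(b).* Assume $\lambda=\lambda(T)<\infty$ and fix $b$. Let $e_b$ be the $b$-th unit vector, and define
$$g(t)=T(te_b)_b,\qquad\bar g(t)=\sup\{T(x)_b:x_b=t\}.$$
Whenever $x_b=t$, we have $T(x)_b\in[\bar g(t)-\lambda,\bar g(t)]$.

The other coordinates of $T(te_b)$ stay within $\lambda$ of those of $T(0)$. Since $T$ is proper, $|g(t)|\to\infty$ as $|t|\to\infty$. Since $T$ is onto, $g$ is unbounded above and below. After reflecting $x_b$ if necessary, $g(t)\to\pm\infty$ as $t\to\pm\infty$.

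The preimage under $T$ of the half-space $\{y:y_b>\bar g(t)\}$ is connected and misses $\{x_b=t\}$. It contains $se_b$ for large $s$, so it lies in $\{x_b>t\}$. Hence $g(s)\le\bar g(t)$ for all $s\le t$.

The running maximum $\psi_b(t)=\max_{s\le t}g(s)$ therefore also lies in $[\bar g(t)-\lambda,\bar g(t)]$. This gives $|T(x)_b-\psi_b(x_b)|\le\lambda$ for every $x$.

Each $\psi_b$ is continuous, nondecreasing and onto, so $\psi_b+\eta\tanh$ is a homeomorphism for every $\eta>0$. The product of these maps belongs to $\mathcal T_c$ and lies within $\sqrt B(\lambda+\eta)$ of $T$. Letting $\eta\to0$ completes the proof. ∎
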